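# Fixed Rank Matrix Approximation with General Linear Weights

Claude

*Autonomous unpublished manuscript*

**Summary**

With row-weights and column-weights, singular or not, one fixed rank approximation is optimal for all orthogonally invariant norms (De Leeuw, 1984). We allow any linear weighting of the residual matrix that has the same null space as some row- and column-weighting. For these weights we give a necessary and sufficient condition for a common solution to exist for all data. If the condition holds, then either a weighted truncated singular value decomposition is such a solution, or all optimal weighted residuals have proportional singular values.

Suppose in addition that the weighting is onto a space of matrices with at least two rows and two columns, and that the positive rank bound is at least two below the effective order. Then we list all cases: row- and column-weights, their transposes, and one quaternion family of order four and rank two. For row- and column-weights we also prove that every local minimum is global, in every orthogonally invariant norm.

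**Keywords**

low rank approximation, singular weights, orthogonally invariant norm, linear preserver, local minimum

## 1: Introduction

Let $X$ be a real $n\times m$ matrix, to be approximated by a matrix $Y$ of rank at most $\rho$. The truncated singular value decomposition $\{X\}_\rho$ is optimal for least squares (Eckart and Young, 1936), and also for every other orthogonally invariant norm (Mirsky, 1960). Rao (1980) included positive definite row-weights and column-weights. De Leeuw (1984, theorem 1) removed all conditions on these weights. His result implies that $A^+\{AXB'\}_\rho(B^+)'$ minimizes $\|A(X-Y)B'\|$ for all orthogonally invariant norms at once. Here $A^+$ is the Moore-Penrose inverse.

Later work has gone in two directions. The first keeps the weights and frees the target, by minimizing $\|T-AYB'\|$. Sondermann (1986) and Friedland and Torokhti (2007) solve this for least squares. Yu and Schuurmans (2011) treat all invariant norms under a block condition on $T$. They, and Wang, Li and Lim (2026), show that in general the solution depends on the norm. The second direction keeps least squares and allows general weights, as in Manton, Mahony and Hua (2003) and Srebro and Jaakkola (2003). That problem is NP-hard (Gillis and Glineur, 2011).

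We combine general weights with general norms. Our loss is
$$\sigma(Y)=\|L(X-Y)\|,\tag{1}$$
where $L$ is a linear map into the $p\times q$ matrices. Call $L$ *$\rho$-universal* if for every $X$ there is one $Y$ that minimizes (1), under $\operatorname{rank}(Y)\le\rho$, for all orthogonally invariant norms. De Leeuw's theorem shows that $L(Z)=AZB'$ is $\rho$-universal. We do not know of earlier work that determines which other maps are.

We fix some notation. The trace inner product is $\langle\cdot,\cdot\rangle$, and its norm is $\|\cdot\|_F$. For subspaces $\mathcal U$ and $\mathcal V$, the span of all $uv'$ with $u\in\mathcal U$ and $v\in\mathcal V$ is $\mathcal U\otimes\mathcal V$. We write $[G]=\operatorname{col}(G)\otimes\operatorname{col}(G')$, where col denotes the column space. A partial isometry is a matrix whose nonzero singular values equal one. Three standard facts will be used.

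a: The gradient at $R$ of a differentiable orthogonally invariant function is a linear combination of the matrices $R(R'R)^j$, $0\le j<\min(p,q)$. Indeed, it is fixed by all orthogonal pairs that fix $R$. It therefore arises by applying a function that vanishes at zero to the singular values, and this function can be interpolated by an odd polynomial.

b: Each orthogonally invariant norm is a pointwise limit of such norms with differentiable and strictly convex squares. For the squares take $\min_Z(\|Z\|^2+\varepsilon^{-1}\|R-Z\|_F^2)+\varepsilon\|R\|_F^2$.

c: An invertible linear transformation of the real $s\times t$ matrices that sends rank one to rank one has the form $AZB'$ or, if $s=t$, the form $AZ'B'$ (Marcus and Moyls, 1959; for arbitrary fields, Westwick, 1967).

In section 2 we characterize the $\rho$-universal maps among all those with the null space of a row- and column-weighting. This contains De Leeuw's solution and covers losses that his theorem does not. Section 3 treats the maps that are also onto. Section 4 strengthens De Leeuw's conclusion under his own hypotheses, by showing that no orthogonally invariant norm gives non-global local minima. For least squares this is known (Baldi and Hornik, 1989; Trager, Kohn and Bruna, 2020). Massey, Rios and Stojanoff (2018) have related results for strictly convex norms on unitary orbits. We need neither smoothness nor strict convexity.

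## 2: Main approximation result

We assume that there are an $n\times s$ matrix $Q_1$ and an $m\times t$ matrix $H_1$, with orthonormal columns, such that
$$L(Z)=0\quad\text{if and only if}\quad Q_1'ZH_1=0.\tag{2}$$
This includes all injective maps and all maps $AZB'$. It does not include scattered missing cells. Put $r=\min(s,t)$ and $d=r-\rho$. We take $1\le\rho<r$, because the other cases are trivial.

As in De Leeuw (1984), the loss depends on $Y$ only through $F=Q_1'YH_1$, which runs through all $s\times t$ matrices of rank at most $\rho$. In the derivations we therefore replace $L$ by the *reduced map* $F\mapsto L(Q_1FH_1')$, which is injective. Let $L^*$ be its adjoint, and define
$$W=L^*L,\qquad \Lambda=LW^{-1}.$$

Near a matrix $Y$ of rank $\rho$ the feasible set is a smooth manifold. Its normal space is $\mathcal U\otimes\mathcal V$, with $\mathcal U=\operatorname{col}(Y)^\perp$ and $\mathcal V=\operatorname{col}(Y')^\perp$. Thus $Y$ is stationary for least squares if and only if $G=W(X-Y)$ is in $\mathcal U\otimes\mathcal V$. In that case $\operatorname{rank}(G)\le d$, and the weighted residual is $\Lambda(G)$.

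Our condition is that, with $R=\Lambda(G)$,
$$L^*\big(R(R'R)^j\big)\in[G]\quad\text{whenever }\operatorname{rank}(G)\le d\text{ and }1\le j<\min(p,q).\tag{3}$$
The inclusion is automatic for $j=0$. By the Cayley-Hamilton theorem, (3) gives it for all $j$.

We first show that (3) is necessary. Choose $\mathcal U\supseteq\operatorname{col}(G)$ and $\mathcal V\supseteq\operatorname{col}(G')$, both of codimension $\rho$, and choose $Y$ of rank $\rho$ with normal space $\mathcal U\otimes\mathcal V$. Put $X=Y+\varepsilon W^{-1}G$. For small $\varepsilon>0$ the tubular neighbourhood theorem makes $Y$ the unique least squares solution. If $L$ is $\rho$-universal, this $Y$ is also optimal for the Schatten norm with exponent $2j+2$. Stationarity gives $L^*(R(R'R)^j)\in\mathcal U\otimes\mathcal V$. The intersection of all these spaces is $[G]$.

From now on assume (3). We derive its consequences in the inner product $(G,\tilde G)=\langle G,W^{-1}\tilde G\rangle$. Let $P_j(G)=\operatorname{tr}(RR')^j$, with $R=\Lambda(G)$. The gradient of $P_j$ in this inner product is $2jL^*(R(R'R)^{j-1})$. It is in $[G]$ if $\operatorname{rank}(G)\le d$.

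At a matrix $G$ of rank one, the gradient of $P_j(G)/(G,G)^j$ is therefore a multiple of $G$. By homogeneity it is zero. The rank one matrices form a connected manifold, so there are constants $c_j$ such that
$$f_j(G)=P_j(G)-c_j(G,G)^j\tag{4}$$
vanishes on them. If every $f_j$ vanishes on all matrices of rank at most $d$, we speak of the *proportional case*. In this case $\Lambda(G)/\|\Lambda(G)\|_F$ has the same singular values for all nonzero $G$ of rank at most $d$.

Suppose we are not in the proportional case. Then there are $f=f_j$ and $2\le k\le d$ such that $f$ vanishes on all matrices of rank below $k$, but not on all matrices of rank $k$. In particular $s,t\ge3$. We show that this forces $W$ to factor.

Let $\mathcal U$ and $\mathcal V$ have dimension $k$. For a dense set of such pairs, $f$ is not identically zero on $\mathcal N=\mathcal U\otimes\mathcal V$. Take a pair from this set. For arbitrary square $K_1,K_2$ and small $\tau$, let
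$$\mathcal N(\tau)=(I+\tau K_1)\mathcal U\otimes(I+\tau K_2)\mathcal V,$$
and let $\Pi(\tau)$ be the projector on this space, orthogonal for $(\cdot,\cdot)$. We use parallel transport, in the form given by Kato (1950):
$$\dot G=\dot\Pi G,\qquad G(0)\in\mathcal N.\tag{5}$$
Because $\Pi\dot\Pi=\dot\Pi(I-\Pi)$, the matrix $H=(I-\Pi)G$ satisfies $\dot H=-\dot\Pi H$. So $H=0$ and $\Pi\dot G=0$. Thus (5) defines a linear isometry $\Theta(\tau)$ of $\mathcal N$ onto $\mathcal N(\tau)$. It preserves $f$, because the gradient of $f$ at $G(\tau)$ lies in $\mathcal N(\tau)$.

Use the moving bases to identify $\mathcal N(\tau)$ with the $k\times k$ matrices. The determinant is irreducible, and its real zeros are Zariski dense in its complex zeros. It therefore divides the restriction of $f$ to $\mathcal N(\tau)$. Hence $\det\circ\,\Theta(\tau)$ is an irreducible factor of the nonzero polynomial $f|_{\mathcal N}$. Up to scalars there are finitely many such factors, so by continuity $\det\circ\,\Theta(\tau)$ is proportional to $\det$. The order to which the determinant vanishes at a matrix is the corank of that matrix. It follows that $\Theta(\tau)$ preserves rank.

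Now start (5) at $gh'$, with unit vectors $g\in\mathcal U$ and $h\in\mathcal V$. Let $\mathcal T=\{xh'+gy'\}$ be the tangent space of the rank one matrices at $gh'$. Since rank is preserved, $\dot G(0)\in\mathcal T$. The curve $(I+\tau K_1)gh'(I+\tau K_2)'$ is fixed by $\Pi(\tau)$, and differentiating this identity gives
$$\dot G(0)=(I-\Pi(0))\xi,\qquad \xi=K_1gh'+g(K_2h)'.$$
Here $\xi$ is an arbitrary element of $\mathcal T$. So the projector on $\mathcal N$ leaves $\mathcal T$ invariant, and commutes with the orthogonal projector $\Pi_{\mathcal T}$ on $\mathcal T$. Thus $\Pi_{\mathcal T}\mathcal N\subseteq\mathcal N$. By continuity this holds for all $k$-dimensional $\mathcal U\ni g$ and $\mathcal V\ni h$. Since $2\le k<r$, intersecting these spaces gives
$$\Pi_{\mathcal T}(xy')\in\operatorname{span}(g,x)\otimes\operatorname{span}(h,y)\quad\text{for all }x,y.\tag{6}$$

For $x\perp g$ and $y\perp h$ put $Z=xy'-\Pi_{\mathcal T}(xy')$. These matrices span the $(\cdot,\cdot)$-orthogonal complement of $\mathcal T$, which is $W(g^\perp\otimes h^\perp)$. The component of $Z'g$ in $h^\perp$ is bilinear in $x$ and $y$, and by (6) it is a multiple of $y$. It must be $(l'x)y$ for some fixed $l\perp g$. The nonzero vector $u=g-l$ then satisfies $u'Zv=0$ for all $v\perp h$. Consequently
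$$\langle uv',W(xy')\rangle=0\quad\text{for all }x\perp g\text{ and all }v,y\perp h.\tag{7}$$

Define matrices $W_{vy}$ by $x'W_{vy}z=\langle zv',W(xy')\rangle$. Take any nonzero $v$ and $y$, and choose $h$ orthogonal to both. By (7), the vectors $W_{vv}u$, $W_{vy}u$ and $W_{yy}u$ are multiples of $g$. Also $W_{vv}$ is positive definite. So every $g$ is an eigenvector of $W_{vy}W_{vv}^{-1}$ and of $W_{yy}W_{vv}^{-1}$, and these matrices are scalar. Hence $W_{vy}=(v'M_2y)M_1$ for fixed $M_1$ and $M_2$, with $M_1$ positive definite. Since $W$ is symmetric and positive definite, so is $M_2$. With $A=M_1^{1/2}$ and $B=M_2^{1/2}$ we have
$$\|L(Z)\|_F=\|AZB'\|_F\quad\text{for all }Z.\tag{8}$$

We can say more about this case. Changing variables to $AZB'$ preserves (3), and makes $W=I$ and $\Lambda=L$. Write $G=\sum_{i\le d}\omega_ig_ih_i'$, with orthonormal $g_i$ and orthonormal $h_i$. Move one $g_i$ along the unit sphere orthogonal to the other $d-1$ vectors. The velocity of $G$ is orthogonal to $[G]$, so all $P_j$ stay constant. The sphere is connected, because $d<s$.

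Such moves carry any frame to the coordinate vectors $e_1,\dots,e_d$. Once the first $i-1$ vectors are in place, we make each later vector $g_{i+1},\dots,g_d$ orthogonal to $e_i$, and then replace $g_i$ by $e_i$. The same applies to the $h_i$. So the singular values of $L(G)$ depend only on those of $G$ if $\operatorname{rank}(G)\le d$. On these matrices $\|L(G)\|$ is a symmetric gauge function of the $\omega_i$, and thus non-decreasing in each of them.

It remains to show that (3) is sufficient. Let $\hat Y$ be any least squares solution, and suppose $\operatorname{rank}(X)>\rho$. By fact (b) we may assume that $\Phi(Z)=\tfrac12\|L(Z)\|^2$ is differentiable and strictly convex. Let $Y$ minimize $\Phi(X-Y)$. Then $Y$ has rank $\rho$, for otherwise the ordinary gradient $\Gamma=\nabla\Phi(X-Y)\ne0$ would be orthogonal to all rank one matrices. The same holds for $\hat Y$. Thus $\Gamma$ is in the normal space $\mathcal N$ at $Y$.

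Let $Z$ minimize $\Phi(Z)-\langle\Gamma,Z\rangle$ over $W^{-1}\mathcal N$. By (3) and fact (a), $\nabla\Phi(Z)-\Gamma$ is in $\mathcal N$. It is also orthogonal to $W^{-1}\mathcal N$, so it is zero. Strict convexity gives $Z=X-Y$.

Both $W(X-Y)$ and $W(X-\hat Y)$ therefore have rank at most $d$. In the proportional case the loss at these two points is the same multiple of the Frobenius loss, so $\sigma(\hat Y)\le\sigma(Y)$. In the other case we take $W=I$, so that $\hat Y=\{X\}_\rho$. By Weyl's inequalities the singular values of $X-\hat Y$ are termwise at most those of $X-Y$. The previous paragraph again gives $\sigma(\hat Y)\le\sigma(Y)$. In the original variables our findings read as follows.

**Theorem 1:** Suppose $L$ satisfies (2) and $1\le\rho<r$. Then $L$ is $\rho$-universal if and only if its reduced map satisfies (3). In that case every least squares solution $\hat Y$ is optimal for all orthogonally invariant norms, and at least one of the following holds.

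(i) There are $A$ and $B$, possibly singular, that satisfy (8). The singular values of $L(Z)$ depend only on those of $AZB'$ whenever $\operatorname{rank}(AZB')\le r-\rho$. A solution for all the norms is
$$\hat Y=A^+\{AXB'\}_\rho(B^+)'.\tag{9}$$

(ii) The singular values of $L(X-\hat Y)$ are proportional to one fixed vector, for all $X$.

**Proof:** This is the content of the preceding derivation. □

In case (ii) we claim no closed form. It includes $q=1$, which is least squares with arbitrary $W$.

For $L(Z)=AZB'$ the matrix in (3) has the form $GMG$ for some $M$. So (3) holds, and we recover De Leeuw's solution.

There are other examples. Suppose $s=t=r>\rho\ge2$, and suppose the singular values of $L(Z)$ do not change if $Z$ is multiplied on either side by a rotation. The rotations act irreducibly, so $W$ is scalar. The gradient of $P_j$ at $G$ is fixed by the rotations of $\operatorname{col}(G)^\perp$ on the left and by those of $\operatorname{col}(G')^\perp$ on the right. These spaces have dimension at least two if $\operatorname{rank}(G)\le d$. Thus (3) holds.

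To obtain such maps, let $r$ be a multiple of four. Take $C_1=I$ and anticommuting skew orthogonal matrices $C_2,\dots,C_r$, as in the Hurwitz-Radon construction. Their product is a symmetric involution that commutes with each $C_i$. By restricting to an eigenspace we make it $\pm I$. Define, with Kronecker products,
$$L(Z)=\sum_{i,j}z_{ij}\,C_i\otimes C_j.\tag{10}$$
With $C(u)=\sum u_iC_i$ and a unit vector $w$, we have $C(w)C(u)'C(w)=C(2(w'u)w-u)$. Applying this twice gives the required invariance under products of two reflections, and hence under all rotations. So (10) is $\rho$-universal for $2\le\rho<r$.

The spectral norm of (10) is not an orthogonally invariant norm of $AZB'$ for any $A$ and $B$. Its value at $uv'$ is $|u||v|$, so $A$ and $B$ would be multiples of isometries. The values at $I$ and at $\operatorname{diag}(1,\dots,1,-1)$ would then agree. But the $C_i\otimes C_i$ are commuting symmetric involutions with product $I$ and a common fixed vector. The first value is therefore $r$, and the second is smaller.

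## 3: Weights with full range

Now suppose that $L$ is onto, so that $pq=st$. Row- and column-weights are of this type if $A$ and $B$ have full row rank, which can be arranged without changing the nonzero singular values of $AZB'$. We assume $p,q\ge2$, because on vectors all invariant norms are proportional. For the reduced map we now have $L^*=\Lambda^{-1}$, and (3) becomes
$$R(R'R)^j\in\Lambda([G]).\tag{11}$$
For $G$ of rank one this says precisely that $\Lambda(G)$ is a multiple of a partial isometry. Its rank $k=(\operatorname{tr}RR')^2/\operatorname{tr}(RR')^2$ is continuous in $G$, and thus constant.

One special map is needed. Identify $\mathbb R^4$ with the quaternions, and define a linear map $J$ on the $4\times4$ matrices by
$$J(uv')\,x=u\,x\,\bar v.\tag{12}$$
It is classical that the maps $x\mapsto ux\bar v$, with $|u|=|v|=1$, are exactly the rotations. So $J$ takes the rank one matrices onto the positive multiples of rotations. The trace of $x\mapsto axb$ is $4\operatorname{Re}(a)\operatorname{Re}(b)$, which shows that $J/2$ is an isometry. Also $J(Z')=CJ(Z)C$, with $C=\operatorname{diag}(1,-1,-1,-1)$.

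Rotating $u$ or $v$ multiplies $J(uv')$ on both sides by fixed rotations. By the argument after theorem 1, $J$ is $2$-universal and $3$-universal. It is not $1$-universal. For $G=\operatorname{diag}(1,1,1,0)$ we find $J(G)=\operatorname{diag}(3,1,1,-1)$. The cube of this matrix has inner product $24$ with $J(\operatorname{diag}(0,0,0,1))=\operatorname{diag}(1,-1,-1,1)$, contrary to (3).

Now let $L$ be $\rho$-universal with $\rho\le r-2$, so that $d\ge2$ and $s,t\ge3$. Scale $E=\Lambda(uv')$ to be a partial isometry. The derivative of $R\mapsto RR'R$ at $E$ is
$$\mathcal D(\Delta)=\Delta E'E+E\Delta'E+EE'\Delta.$$
We count its eigenvalues in two ways.

The first count uses the Peirce decomposition, familiar from Jordan triple systems (Loos, 1977). In suitable orthonormal bases,
$$E=\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\qquad \mathcal D(\Delta)=\begin{pmatrix}2\Delta_{11}+\Delta_{11}'&\Delta_{12}\\ \Delta_{21}&0\end{pmatrix}.\tag{13}$$
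So the eigenvalue $3$ has multiplicity $k(k+1)/2$, the eigenvalue $0$ has multiplicity $(p-k)(q-k)$, and all other eigenvalues are $1$.

For the second count let $\mathcal T$ be the tangent space of the rank one matrices at $uv'$. On the images of rank one matrices, $RR'R$ is a smooth scalar multiple of $R$. Differentiating shows that $\mathcal D(\Delta)-\Delta$ is a multiple of $E$ for $\Delta\in\Lambda(\mathcal T)$. This space is therefore invariant. It carries the eigenvalue $3$ once and the eigenvalue $1$ exactly $s+t-2$ times.

By (11), each space $\Lambda(\operatorname{span}(u,x)\otimes\operatorname{span}(v,y))$ is closed under $R\mapsto RR'R$. It is thus invariant under $\mathcal D$. The quotient by $\Lambda(\mathcal T)$ can be identified with $(\mathbb R^s/u)\otimes(\mathbb R^t/v)$, and it follows that every rank one element of the quotient is an eigenvector. The eigenvalue cannot depend on $y$ for fixed $x$, or on $x$ for fixed $y$. So the remaining $(s-1)(t-1)$ eigenvalues have one common value $\lambda$.

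If $\lambda\ne3$, comparison with (13) gives $k=1$, $\lambda=0$, and $(p-1)(q-1)=(s-1)(t-1)$. Since $pq=st$, we have $\{p,q\}=\{s,t\}$. By fact (c), applied after a transposition if necessary, $\Lambda$ has the form $AZB'$ or $AZ'B'$. So does $L=(\Lambda^*)^{-1}$.

If $\lambda=3$, zero is not an eigenvalue. Then $k=\min(p,q)\ge2$ and
$$(s-1)(t-1)=\tfrac12k(k+1)-1.\tag{14}$$
From $(s-3)(t-3)\ge0$, the left side is at least $\tfrac23st-2\ge\tfrac23k^2-2$. Thus $k^2-3k-6\le0$, and $k\le4$. The right side of (14) is now $2$, $5$ or $9$. Only $9$ is a product of two integers larger than one. Hence $s=t=p=q=k=4$.

In this case all $\Lambda(uv')$ are multiples of orthogonal matrices, with determinants of constant sign. For a suitable orthogonal $O$, the map $G\mapsto J^{-1}(O\Lambda(G))$ therefore preserves rank one. Fact (c) and the properties of $J$ give the last form in (15) below.

**Theorem 2:** Suppose $L$ satisfies (2) and is onto the $p\times q$ matrices, with $p,q\ge2$. If $1\le\rho\le r-2$, then $L$ is $\rho$-universal if and only if
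$$L(Z)=AZB',\qquad\text{or}\quad L(Z)=AZ'B',\qquad\text{or}\quad L(Z)=O_1J(AZB')O_2.\tag{15}$$
Here $A$ and $B$ have full row rank, $O_1$ and $O_2$ are orthogonal, and the third form is allowed only if $s=t=p=q=4$ and $\rho=2$.

If $1\le\rho=r-1$, then $L$ is $\rho$-universal if and only if every $\Lambda(uv')$ is a multiple of a partial isometry.

**Proof:** Necessity of (15) was derived above. For sufficiency, the identity map is $\rho$-universal and $J$ is $2$-universal. The property is kept under the substitution $Z\mapsto AZB'$, and under transposition or orthogonal transformation of $L(Z)$. The last statement is (11) with $d=1$. □

Thus, for these maps and $r\ge3$, De Leeuw's weights and their transposes are the only ones that work at all ranks, or even at rank one.

For maps that are onto, two norms already decide the matter. Fix $1<\kappa<\infty$ with $\kappa\ne2$. Suppose that for every $X$ least squares and the Schatten $\kappa$-norm have a common solution. Write $R=\sum\omega_iE_i$, grouping the singular value decomposition by its distinct positive values. The necessity argument of section 2 shows that $\Lambda(\mathcal U\otimes\mathcal V)$, for each normal space $\mathcal U\otimes\mathcal V$, contains $\sum\omega_i^{\kappa-1}E_i$ whenever it contains $R$. Iteration gives the distinct exponents $1,\kappa-1,(\kappa-1)^2,\dots$. Generalized Vandermonde matrices are nonsingular, so the space contains each $E_i$. Hence (3) holds.

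As an application, let $L$ multiply each $z_{ij}$ by a weight $w_{ij}>0$, and let $1\le\rho<r$. Then $\Lambda(e_1e_1')$ has rank one, so (3) forces $k=1$. Applying $\Lambda$ to the matrix of ones shows that $(1/w_{ij})$, and thus $(w_{ij})$, has rank one. For every other positive weight matrix, there are data for which no least squares solution is optimal in the Schatten $\kappa$-norm.

## 4: Local minima

We return to $\sigma(Y)=\|A(X-Y)B'\|$, with arbitrary $A$ and $B$ and $\rho\ge1$. The difficulty is that a norm such as the spectral norm can stay constant while some singular values decrease. We therefore lower all of them together, as far as this is possible. The lemma we need is a local version of the bordering construction of Fan and Pall (1957).

**Lemma:** Let $S$ be symmetric of order $s>\rho$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_s$. Let $\mu_1\ge\dots\ge\mu_{s-\rho}$ be the eigenvalues of its compression to a subspace $\mathcal K$ of codimension $\rho$. Arbitrarily close to $\mathcal K$ there is a subspace with eigenvalues $\tilde\mu_i\le\mu_i$, where the inequality is strict whenever $\mu_i>\lambda_{i+\rho}$.

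**Proof:** By interlacing, $\mu_i\ge\lambda_{i+\rho}$. We work from the last index to the first. It then suffices to lower one value $\gamma=\mu_i$, keeping the others fixed, when $\gamma$ exceeds $\lambda_{i+\rho}$ and also $\mu_{i+1}$ if this exists. Choose $\gamma_0<\gamma$ above these numbers.

The compression of $S-\gamma_0I$ to $\mathcal K$ is nonsingular with $i$ positive eigenvalues. The whole matrix has fewer than $i+\rho$ non-negative eigenvalues. By additivity of inertia, the Schur complement is negative at some unit vector $w\perp\mathcal K$. Compress $S$ to $\mathcal K+\operatorname{span}(w)$, and write
$$S_1=\begin{pmatrix}\operatorname{diag}(\mu)&z\\z'&a\end{pmatrix},\qquad \chi(x)=x-a-\sum_j\frac{z_j^2}{x-\mu_j}.$$
We choose the basis so that $z\ge0$, and so that $z_j=0$ if $\mu_j=\gamma$ and $j\ne i$. The choice of $w$ gives $\chi(\gamma_0)>0$. Since $\chi$ increases on $[\gamma_0,\gamma)$, it is positive there.

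For small $\varepsilon>0$, the function $\chi(x)(x-\gamma)/(x-\gamma+\varepsilon)$ has the same form as $\chi$. Its parameters are $\tilde\mu_i=\gamma-\varepsilon$, $\tilde a=a+\varepsilon$, and
$$\tilde z_i^2=\varepsilon\chi(\gamma-\varepsilon),\qquad \tilde z_j^2=z_j^2\,\frac{\mu_j-\gamma}{\mu_j-\gamma+\varepsilon}\quad(\mu_j\ne\gamma),$$
with the others unchanged. The corresponding matrix $\tilde S_1$, with $\tilde z\ge0$, tends to $S_1$ as $\varepsilon\to0$. It has the same characteristic polynomial $\chi(x)\prod(x-\mu_j)$. So $\tilde S_1=O_\varepsilon'S_1O_\varepsilon$ with $O_\varepsilon$ orthogonal.

Along a subsequence $O_\varepsilon$ tends to some $O$ that commutes with $S_1$. Replacing $O_\varepsilon$ by $O'O_\varepsilon$, we may assume that it tends to $I$. Then $O_\varepsilon\mathcal K$ is the required subspace. □

We may take $A$ and $B$ of full row rank, $s$ and $t$. Write $Y=U_0V_0'$, where both factors have $\rho$ columns, and put
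$$U=AU_0,\quad V=BV_0,\quad T=AXB',\quad F=UV',\quad R=T-F.$$
Any small change of $U$ and $V$ is produced by a small feasible change of $Y$. We look for an arbitrarily small change, and a number $0<\tau\le1$, such that for all the norms
$$\|\tilde R\|\le(1-\tau)\|R\|+\tau\|T-\{T\}_\rho\|.\tag{16}$$
If $\operatorname{col}(R)\subseteq\operatorname{col}(U)$ or $\operatorname{col}(R')\subseteq\operatorname{col}(V)$, changing one factor gives $\tilde R=(1-\tau)R$. Suppose neither inclusion holds.

If $\operatorname{rank}(F)<\rho$, one factor has a null vector. By symmetry let $Vz=0$, with $z\ne0$. Adding a matrix $ez'$ to $U$ leaves $F$ unchanged, a device also used by Trager, Kohn and Bruna (2020). With a small $e$ we can make $u=Uz$ satisfy $u\notin\operatorname{col}(F)$ and $R'u\notin\operatorname{col}(F')$, since each condition excludes only a proper subspace.

Now add $\delta R'uz'$ to $V$, with $\delta>0$ small. This raises the rank of $F$ by one. It replaces $R$ by $(I-\delta uu')R$, so no singular value increases. After finitely many such steps, either one of the two inclusions holds or $\operatorname{rank}(F)=\rho$. It therefore remains to treat the case $\operatorname{rank}(U)=\rho<s$.

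Apply the lemma to $S=TT'$ and $\mathcal K=\operatorname{col}(U)^\perp$, to obtain subspaces $\mathcal K_\nu\to\mathcal K$. Let $x$ and $x_\nu$ contain the square roots of the compressed eigenvalues, and let $x_i^*=\sqrt{\lambda_{i+\rho}}$. We can choose positive $\tau_\nu\to0$ such that, elementwise,
$$x_\nu\le(1-\tau_\nu)x+\tau_\nu x^*.\tag{17}$$

Write $\Omega(x)$ for the $(s-\rho)\times t$ matrix with $x$ on its diagonal and zeros elsewhere, omitting any surplus zeros of $x$. Choose orthogonal matrices $(N_\nu\mid K_\nu)$ and $O_\nu$ such that $K_\nu$ spans $\mathcal K_\nu$ and $K_\nu'TO_\nu=\Omega(x_\nu)$. Along a subsequence they converge to $(N\mid K)$ and $O$. Then $N$ spans $\operatorname{col}(U)$, and $K'RO=\Omega(x)$. Put $D=N'RO$ and define
$$U_\nu=N_\nu N'U,\qquad V_\nu'=(N'U)^{-1}\big(N_\nu'T-(1-\tau_\nu)DO_\nu'\big).$$
These converge to $U$ and $V'$. The new residual $R_\nu$ satisfies
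$$(N_\nu\mid K_\nu)'R_\nu O_\nu=\begin{pmatrix}(1-\tau_\nu)D\\ \Omega(x_\nu)\end{pmatrix}.$$
Increasing the elements of $x_\nu$ increases the Gram matrix of the right side in the positive semidefinite order. So (17) gives
$$\|R_\nu\|\le\left\|(1-\tau_\nu)\begin{pmatrix}D\\ \Omega(x)\end{pmatrix}+\tau_\nu\begin{pmatrix}0\\ \Omega(x^*)\end{pmatrix}\right\|,$$
and (16) follows from the triangle inequality. None of the choices depended on the norm.

**Theorem 3:** Let $\sigma(Y)=\|A(X-Y)B'\|$, with arbitrary $A$ and $B$, and let $\hat Y$ be given by (9). Let $Y$ have rank at most $\rho$. Each neighbourhood of $Y$ contains a matrix $\tilde Y$ of rank at most $\rho$ such that, for some $0<\tau\le1$,
$$\sigma(\tilde Y)\le(1-\tau)\sigma(Y)+\tau\sigma(\hat Y)\tag{18}$$
for all orthogonally invariant norms at once. In particular, for each such norm, every local minimum of $\sigma$ on the matrices of rank at most $\rho$ is global.

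**Proof:** Inequality (18) is (16). At a local minimum it gives $\sigma(Y)\le\sigma(\hat Y)$, and $\hat Y$ is a global minimizer. □
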